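# Why are the search spaces for the inference of unambiguous and deterministic automata lattices?

Claude

*Autonomous unpublished manuscript*

**Abstract:** State-merging algorithms look for an automaton among the quotients of an automaton built from a sample. Coste and Fredouille showed that the deterministic quotients (DFA) form a lattice, and so do the unambiguous ones (UFA). Their proof analyses two merging procedures. We give a short proof that uses no procedure and treats both classes at once: each class is defined by the uniqueness of certain paths, and this uniqueness passes to the common refinement of partitions. The same lemma gives the joins and identifies the lattice order with the order generated by the merging operators. We also shorten the proof of their theorem on sequences of simple merges.

**Key-words:** Grammatical inference, state-merging, deterministic automata, unambiguous automata, partition, lattice

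**Contents**

- Introduction
- 1 Definitions & Notations
- 2 Search space of derived automata
- 3 Search space for UFA and DFA
- Conclusion
- A Theorem 3: sequences of simple merges

## Introduction

A state-merging algorithm starts from the *maximal canonical automaton* (MCA) of a sample and generalizes it by identifying states. Dupont, Miclet and Vidal described the resulting search space [DMV94, Dup96]. Coste and Fredouille brought unambiguous automata into this framework [CF03a, CF03b]. They observed that the automata derived from the MCA need not form a lattice, and proved that the deterministic ones and the unambiguous ones do [CF03a, theorems 7 and 8].

Their proof, the only one we know for UFA, computes joins by an algorithm. It characterizes determinism by a relation between prefix languages and shows that derivation preserves this relation. It then proves that merging for determinisation is correct and minimal, obtains a reachability theorem by induction, and uses that theorem to verify the join. A second series of statements treats UFA. Meets come last, again through the algorithm.

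We start from the meets, which can be obtained directly. Two acceptances of a word in a common refinement of unambiguous quotients have the same image in each quotient, so they are equal. Joins then exist for a purely order-theoretic reason. The lattice theorem (section 3.2) thus needs no algorithm, no reachability theorem and no prefix or suffix languages. It holds with any trimmed automaton in place of the MCA. The results on the merging operators follow in section 3.3, and no result of [CF03a] is assumed anywhere.

Several ingredients come from earlier work. Our lemma 1 joins in one statement the observations behind theorem 3 and property 5 of [CF03a]. Deriving a lattice from closure under intersection is standard [DP90]. It is classical for the partitions with the substitution property of a deterministic machine [HS66], and more generally for classes defined by implications [Mal73]. The substitution property concerns single transitions and does not describe unambiguity. Our contribution is to carry out that argument on whole paths, where one proof covers both classes. Disambiguation that preserves the language, for which see [CMR26], is a different problem, since merging may enlarge the language.

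## 1 Definitions & Notations

**Definition 1 (Automaton, path, acceptance)** *An* automaton $A=\langle\Sigma,Q,I,\delta,F\rangle$ *has a finite alphabet $\Sigma$, a finite nonempty set of states $Q$, sets $I,F\subseteq Q$ of initial and final states, and a transition $p\xrightarrow{a}q$ for each $q\in\delta(p,a)$.*

*A* path *for the word $a_1\ldots a_n$ is a sequence $(q_0,\ldots,q_n)$ with $q_{j-1}\xrightarrow{a_j}q_j$ for $1\le j\le n$. It is an* initial path *if $q_0\in I$, and an* acceptance *if moreover $q_n\in F$.*

As in [CF03a], all automata are *trimmed*: each state lies on an acceptance.

**Definition 2 (DFA, UFA)** *An automaton is a* DFA *if it has one initial state and each $\delta(q,a)$ has at most one element. It is* $k$-ambiguous *if no word has more than $k$ acceptances. A* UFA *is a 1-ambiguous automaton.*

**Definition 3 (Morphism)** *A* morphism *$f:A\to A'$ is a map on states that sends initial states to initial states, final states to final states, and each transition $p\xrightarrow{a}q$ to a transition $f(p)\xrightarrow{a}f(q)$.*

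For partitions $\pi,\sigma$ of a set, $\pi\le\sigma$ means that each block of $\pi$ lies in a block of $\sigma$. We write $B_\pi(q)$ for the block of $\pi$ containing $q$. The meet of a family of partitions is its *common refinement*, in which two elements share a block exactly when they do so in every member of the family. For the empty family, this is the partition with one block.

An ordered set is a *complete lattice* when all its subsets have a meet and a join. The existence of meets suffices, because the meet of the upper bounds of a subset is its join.

## 2 Search space of derived automata

### 2.1 Derivation

**Definition 4 (Derived automaton)** *Let $\pi$ be a partition of the states of an automaton $M$. The states of $M/\pi$ are the blocks of $\pi$. A block is initial (resp. final) if it contains an initial (resp. final) state. There is a transition $B\xrightarrow{a}B'$ if $p\xrightarrow{a}q$ for some $p\in B$ and $q\in B'$. An automaton isomorphic to some $M/\pi$ is* derived *from $M$.*

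The *projection* $q\mapsto B_\pi(q)$ is a morphism from $M$ onto $M/\pi$, so $M/\pi$ is trimmed. If $\pi\le\sigma$, then $M/\sigma$ is derived from $M/\pi$, and the projection $M/\pi\to M/\sigma$ sends each block to the block containing it. A *simple merge* replaces two distinct blocks by their union.

For a class $\mathcal C$ of automata, $\boldsymbol P_{\mathcal C}(M)$ is the set of partitions $\pi$ such that $M/\pi\in\mathcal C$. The set of these automata, up to isomorphism, is $\boldsymbol A_{\mathcal C}(M)$. For automata, $A\le A'$ means that $A'$ is derived from $A$.

### 2.2 Automata built from a sample

A *sample* $S$ is a finite nonempty multi-set of words. The *branch* of a word $w$ is the automaton formed by one acceptance of $w$ through $|w|+1$ distinct states.

**Definition 5 (MCA, PTA, $MCA_u$)** *The automaton $MCA$ is the disjoint union of one branch for each occurrence of a word in $S$. Each state cuts the word of its branch into a* prefix *and a* suffix*. Identifying the states with equal prefixes gives the* prefix tree acceptor *$PTA$. Identifying those with equal prefixes and equal suffixes gives $MCA_u$.*

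The $PTA$ is a DFA: its states are the prefixes of the sample, its initial state is $\epsilon$, and its transitions have the form $u\xrightarrow{a}ua$. The $MCA_u$ has one branch per distinct word, so it is a UFA.

The search spaces of [CF03a] are $\boldsymbol A_{\rm DFA}(MCA)$ and $\boldsymbol A_{\rm UFA}(MCA)$. Their orders $\prec^*_{det}$ and $\prec^*_{dis}$ are defined there by restricting the order on partitions to $\boldsymbol P_{\rm DFA}(MCA)$ and $\boldsymbol P_{\rm UFA}(MCA)$.

## 3 Search space for UFA and DFA

From now on, $\mathcal C$ is either DFA or UFA.

### 3.1 Runs and parallel states

**Definition 6 (Run, parallel states)** *A* run *is an initial path if $\mathcal C={\rm DFA}$, and an acceptance if $\mathcal C={\rm UFA}$. Two states are* parallel *if they occupy the same position in two runs, possibly equal, for the same word.*

Every state lies on a run, so it is parallel to itself.

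**Property 1** *An automaton is in $\mathcal C$ if and only if each word has at most one run, that is, if and only if parallel states are always equal.*

**Proof:** For UFA this is the definition. In a DFA, the word determines each successive state of an initial path. Conversely, two initial states give two runs for $\epsilon$, and two $a$-successors of a state reached by a word $u$ give two runs for $ua$. □

**Lemma 1** *Let $f,g:A\to A'$ be morphisms, with $A'\in\mathcal C$. If $p$ and $q$ are parallel in $A$, then $f(p)=g(q)$.*

**Proof:** Apply $f$ to the run through $p$ and $g$ to the run through $q$. The images are runs of $A'$ for the same word, so they coincide. □

### 3.2 The lattice theorem

**Theorem 1** *Let $M$ be an automaton.*

1. *$\boldsymbol P_{\mathcal C}(M)$ is a complete lattice, whose meet is the common refinement.*
2. *The map $\pi\mapsto M/\pi$ is an order isomorphism from $\boldsymbol P_{\mathcal C}(M)$ onto $\boldsymbol A_{\mathcal C}(M)$.*

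*In particular, $\boldsymbol A_{\rm DFA}(MCA)$ under $\prec^*_{det}$ and $\boldsymbol A_{\rm UFA}(MCA)$ under $\prec^*_{dis}$ are complete lattices.*

**Proof:**

*Point 1.* Let $\pi$ be the common refinement of a possibly empty family $(\pi_i)$ in $\boldsymbol P_{\mathcal C}(M)$. Apply lemma 1 with $f=g$ the projection $M/\pi\to M/\pi_i$. Two parallel states of $M/\pi$ lie in the same block of $\pi_i$ for every $i$, so they are the same block of $\pi$. By property 1, $\pi\in\boldsymbol P_{\mathcal C}(M)$. Thus all meets exist, and hence all joins.

*Point 2.* The map is onto and preserves the order. Let $\pi,\sigma\in\boldsymbol P_{\mathcal C}(M)$ with $M/\sigma$ derived from $M/\pi$. We then have a composite morphism $M\to M/\pi\to M/\sigma$, which is constant on the blocks of $\pi$. By lemma 1 with $p=q$, it equals the projection $M\to M/\sigma$. Therefore $\pi\le\sigma$. If the two automata are isomorphic, this applies in both directions and gives $\pi=\sigma$. □

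This proves theorems 7 and 8 of [CF03a], together with the uniqueness of the partition and the description of meets (their theorems 3, 9 and 10).

### 3.3 From the lattice to the merging operators

We now check that the operators used in inference compute the joins of this lattice and generate its order.

**Definition 7 (Closing, $\mathcal C$-merge)** *To* close *a partition $\pi$, merge two distinct parallel states of the current quotient, and repeat until there are none. A* $\mathcal C$-merge *is a simple merge on a partition of $\boldsymbol P_{\mathcal C}(M)$, followed by closing.*

For DFA, two states are parallel exactly when a common word leads to both from initial states. For UFA, a common word must also lead from both to final states. This is seen by cutting the runs at the two states or, conversely, by concatenating paths. Closing is therefore *merging for determinisation* [Ang82, OG92] or *merging for disambiguisation* [CF03a]. The $\mathcal C$-merges are the operators $\xrightarrow{det}$ and $\xrightarrow{dis}$ of [CF03a].

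**Theorem 2** *Let $M$ be an automaton.*

1. *Whatever the choices made, closing a partition $\pi$ gives the least element of $\boldsymbol P_{\mathcal C}(M)$ above $\pi$. Hence joins in $\boldsymbol P_{\mathcal C}(M)$ are obtained by closing the joins of partitions.*
2. *For $\pi,\sigma\in\boldsymbol P_{\mathcal C}(M)$, we have $\pi\le\sigma$ if and only if a possibly empty sequence of $\mathcal C$-merges leads from $\pi$ to $\sigma$.*

**Proof:**

*Point 1.* Each merge lowers the number of blocks, so closing stops. Its result is in $\boldsymbol P_{\mathcal C}(M)$ by property 1. Let $\sigma\in\boldsymbol P_{\mathcal C}(M)$ be above $\pi$. If the current partition $\rho$ is below $\sigma$, lemma 1 applied to $M/\rho\to M/\sigma$ puts the next two merged blocks in one block of $\sigma$. So the process stays below $\sigma$.

*Point 2.* Merges only move upwards. Conversely, if $\pi<\sigma$, some block of $\sigma$ contains two blocks of $\pi$. By point 1, their $\mathcal C$-merge gives $\pi'\in\boldsymbol P_{\mathcal C}(M)$ with $\pi<\pi'\le\sigma$. Repeating this reaches $\sigma$, as there are finitely many partitions. □

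This recovers properties 3 to 6 and theorems 5 and 6 of [CF03a].

**Corollary 1** *The bottom of $\boldsymbol A_{\rm DFA}(MCA)$ is $PTA$, and that of $\boldsymbol A_{\rm UFA}(MCA)$ is $MCA_u$. The top of both is the one-state universal automaton on the letters occurring in $S$.*

**Proof:** Let $\beta\in\boldsymbol P_{\mathcal C}(MCA)$ be the partition defining $PTA$ (resp. $MCA_u$). States in one block of $\beta$ are parallel in $MCA$, so lemma 1 gives $\beta\le\sigma$ for all $\sigma\in\boldsymbol P_{\mathcal C}(MCA)$. The top comes from the partition with one block. □

### 3.4 The search space under simple merges

Starting from the bottom, closing can be avoided altogether. This is due to Dupont for DFA [Dup96], and to Coste and Fredouille for UFA and $k$-ambiguous automata [CF03a, theorems 4 and 11]. The lattice theorem does not depend on this result. We include it because its proof, the longest in [CF03a], can also be made short.

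**Theorem 3**

1. *Every partition in $\boldsymbol P_{\mathcal C}(MCA)$ is reached from the bottom $\beta$ by simple merges that stay in $\boldsymbol P_{\mathcal C}(MCA)$.*
2. *If $MCA$ and $MCA/\pi$ are $k$-ambiguous, then $\pi$ is reached from the partition into singletons by simple merges through $k$-ambiguous automata.*

**Hint of the proof:** Work downwards, splitting a block according to how its states are entered or left. The image of a path then shows which half it uses. The full proof is in appendix A.

## Conclusion

DFA and UFA are both classes in which a word has at most one run, and morphisms preserve runs. These two facts give closure under common refinement, and with it the lattice structure. They also show that an automaton of either search space comes from a single partition, and that every merge performed while closing is forced. The particular shape of the MCA is needed only to name the extreme elements and to obtain sequences of simple merges.

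## A Theorem 3: sequences of simple merges

We use the three kinds of splitting of [CF03a, algorithm 3]. The first two are the in-splitting and out-splitting of symbolic dynamics [Wil73; LM95, section 2.4], where it is a familiar idea to recover a path from its image. That idea replaces the case analysis and the induction on paths of [CF03a, section D.3].

### A.1 Splitting a block

Fix a partition $\pi$ of the states of $MCA$. A state $q$ is either initial, with no entering transition, or is entered by exactly one transition $p\xrightarrow{a}q$. Put $in(q)=\mathsf{start}$ in the first case and $in(q)=(B_\pi(p),a)$ in the second. Define $out(q)$ symmetrically, from final states and leaving transitions.

**Lemma 2** *If $in$ is not constant on a block $B$, then $B$ can be split in two so that no word gains initial paths or acceptances. If $out$ is not constant on $B$, then $B$ can be split in two so that no word gains acceptances.*

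**Proof:** Split $B$ into two nonempty halves that share no value of $in$, and let $\pi'$ be the new partition. The function $in$ still refers to $\pi$.

Let $(C_0,\ldots,C_n)$ be an initial path for $a_1\ldots a_n$ in $MCA/\pi'$, with image $(B_0,\ldots,B_n)$ in $MCA/\pi$. If $B_j\ne B$, then $C_j=B_j$. If $B_j=B$, then $C_j$ contains a state whose value of $in$ is $\mathsf{start}$ when $j=0$, and $(B_{j-1},a_j)$ when $j>0$. Only one half of $B$ contains such a state.

The projection is therefore injective on the initial paths for each word, and in particular on its acceptances. For $out$, reverse all transitions and exchange initial and final states. □

**Property 2** *If $in$ (resp. $out$) is constant on every block, then states in the same block have the same prefix (resp. suffix).*

**Proof:** Two states of a block are both initial, or are entered by the same letter from states that share a block. Induction on the length of the prefix concludes. Suffixes are symmetric. □

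### A.2 Proof of theorem 3

It suffices to show that, until the required starting partition is reached, some block can be split in two without leaving the class. Splitting cannot continue forever, and the splittings read backwards are the required merges.

*Point 1.* Let $\pi\in\boldsymbol P_{\mathcal C}(MCA)$ with $\pi\ne\beta$. By corollary 1, $\pi>\beta$. For DFA, some block therefore contains states with different prefixes. For UFA, some block contains states with different prefixes or different suffixes. Property 2 and lemma 2 give a splitting in which no word gains runs.

*Point 2.* Suppose that $\pi$ has a block with at least two states. If $in$ or $out$ is not constant on some block, apply lemma 2.

Otherwise, by property 2, two distinct states of a block occupy the same position in two branches of the same word. Their predecessors share a block, as do their successors, so $\pi$ identifies these two branches at every position. Hence $MCA/\pi$ is a disjoint union of branches.

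One of these branches, for a word $w$, is the image of at least two branches of $MCA$. Since $MCA$ is $k$-ambiguous, $w$ has at most $k-1$ acceptances in $MCA/\pi$. Split any block of that branch in two. The acceptance along that branch has at most two preimages, and every other acceptance has one. So $w$ now has at most $k$ acceptances, and no other word gains any. □
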